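\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}

\title{Solving adaptive submodular cover with arbitrarily noisy tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In active learning and diagnosis, one runs costly tests, one at a time, until a goal is reached. For submodular goals, logarithmic approximations of the optimal expected cost are known for two kinds of models: those with independent outcomes, and those whose outcomes are determined by a hidden class. The Naive Bayes model contains both, but the best general ratio known for it grows linearly with the number of noisy outcomes. In this paper, we remove the dependence on the noise. With $N$ classes and goals of granularity $\eta$, a greedy policy has ratio $26(1+\ln(N/\eta))$, for any prior, costs and outcome laws. This gives an $O(\log N)$ approximation for every instance of the zero-error Optimal Decision Tree problem with persistent noise, which is optimal unless $\mathrm{P}=\mathrm{NP}$. We then drop submodularity, and show how to turn a solver for independent tests with an outside option into a solver for the Naive Bayes model. Polynomial-time logarithmic approximations follow for Pandora's Box and for the exact evaluation of a linear classifier, under any mixture of $N$ product laws.
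\end{abstract}

\section{Introduction}

Let $x\in\{1,\dots,N\}$ be a hidden class, and let $y_1,\dots,y_T$ be the outcomes of $T$ tests. Test $t$ costs $c_t>0$ and can be run only once, so any noise in its outcome is persistent. Each class $i$ has a monotone submodular goal $f_i$, which maps the observations made so far to $[0,1]$ and takes no value in $(1-\eta,1)$. The task is to choose the tests adaptively so that $f_x$ reaches $1$ at the smallest expected cost. It is called Adaptive Submodular Ranking, or stochastic submodular cover when all classes have the same goal. Its best-known case is the Optimal Decision Tree (ODT) problem, where $x$ must be identified without error.

Two kinds of models are well understood. When $x,y_1,\dots,y_T$ are independent, a greedy policy has approximation ratio $O(1+\log(1/\eta))$ \cite{im}. When the outcomes are deterministic functions of $x$, the ratio $O(\log(N/\eta))$ is attainable \cite{grammel,navidi}. For the noiseless ODT, the ratio $O(\log N)$ \cite{gupta} is optimal unless $\mathrm{P}=\mathrm{NP}$ \cite{chakaravarthy}. Both kinds are particular cases of the Naive Bayes law
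\begin{align}
\PP(x=i,y_{1:T})=\pi(i)\prod_{t=1}^T b_i^{(t)}(y_t). \label{nb}
\end{align}

Much less is known under (\ref{nb}). One can make the noise a part of the hidden class \cite{golovin}, but the number of classes then becomes exponential. The strongest results are due to Jia, Navidi, Nagarajan and Ravi \cite{jia}. Call a pair $(i,t)$ noisy if $b_i^{(t)}$ is not a point mass. If each class belongs to at most $d_1$ noisy pairs and each test to at most $d_2$, they obtain the ratio
\begin{align}
O\big(\min(d_1,d_2)+\log(N/\eta)\big). \label{old}
\end{align}
For the ODT, they also obtain $O(\log N)$ at the other extreme, where each test is a fair coin for all but $O(\sqrt N)$ classes. Between these regimes, for instance when half of the pairs are noisy, the guarantees can be polynomial in $N$. Other works maximize information instead of reaching a goal \cite{chen15}, compete with a policy that must have a smaller error \cite{chen17}, or repeat tests \cite{gan}. Their bounds all depend on a noise or separation parameter.

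The question left open is whether a logarithmic ratio holds for every Naive Bayes law. We answer it positively, and our contributions are the following:
\begin{enumerate}
\item We remove the term $\min(d_1,d_2)$ from (\ref{old}). A greedy policy has ratio $26(1+\ln(N/\eta))$ with no assumption on the noise, and it approximates all moments of the cost at once. This determines the approximability of the noisy ODT up to a constant factor.
\item We give a reduction for goals that need not be submodular. An $\alpha$-approximation for independent tests with an outside option yields an $O(\alpha\log(2\alpha)\log(2N))$-approximation under (\ref{nb}). We apply it to Pandora's Box and to the evaluation of linear classifiers.
\end{enumerate}

The next section compares the Naive Bayes law with the product of its marginals, as seen by an adaptive policy. The third section uses this comparison to analyze the greedy policy and to solve the noisy ODT, and the fourth uses it for the general reduction. After the conclusion, an appendix recalls two classical solvers for independent tests.

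\section{The Naive Bayes as an almost independent model}

\subsection{Naive Bayes model and policies}

The outcomes take their values in a finite set $\Omega$, and the parameters of (\ref{nb}) are known. Classes with $\pi(i)=0$ are discarded. A \emph{record} $\psi$ is a set of pairs $(t,y)$ with distinct tests $t$, and $c(\psi)$ is the total cost of these tests. We write $t\in\psi$ when test $t$ appears in $\psi$, and we set $c_{\rm tot}=\sum_t c_t$.

A \emph{policy} is a decision tree: given the current record, it runs a new test or stops. It is defined on all outcome sequences, arbitrarily on those of probability zero. A randomized policy is a mixture of such trees, so it is enough to compete with deterministic ones. Running times count arithmetic operations, logarithms and evaluations of the goals along the path actually followed.

We use the notations:
\begin{itemize}
\item $q_t(y)=\PP(y_t=y)$, the marginal law of test $t$;
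\item $L_y^{(t)}(i)=\PP(x=i\mid y_t=y)$, defined when $q_t(y)>0$;
\item $I_t=\EE_\PP\ln\big(L_{y_t}^{(t)}(x)/\pi(x)\big)$, the mutual information between $x$ and $y_t$;
\item $\QQ$, the law under which $x,y_1,\dots,y_T$ are independent, with laws $\pi,q_1,\dots,q_T$.
\end{itemize}
Expectations without a subscript are taken under $\PP$.

Let $R$ be the final record of a policy. For a leaf $\psi$ of its tree, $R=\psi$ holds exactly when the outcomes agree with $\psi$. Since $b_i^{(t)}(y)=q_t(y)L_y^{(t)}(i)/\pi(i)$, we have
\begin{align}
\PP(x=i,R=\psi)=\QQ(x=i,R=\psi)\prod_{(t,y)\in\psi}\frac{L_y^{(t)}(i)}{\pi(i)}, \label{density}
\end{align}
both probabilities being zero if some $q_t(y)$ is zero. This is the factorization of the Naive Bayes through single-observation posteriors given in \cite{azeraf}, written at a leaf.

\subsection{Comparing $\PP$ and $\QQ$ along a policy}

Under $\PP$, a policy can adapt its tests to $x$, so the average value of a test says little about its value when it is chosen. Under $\QQ$, the chosen tests are independent of $x$. We therefore bound what happens under $\PP$ by an expectation under $\QQ$.

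Such comparisons with a reference model are standard in lower bounds for interactive learning \cite{dec}, and they rest on the approximate subadditivity of the squared Hellinger distance \cite{jayram,dec,foster}. The version below also accounts for progress towards a goal, and we prove it directly. Throughout the paper, $\kappa=4/(1-e^{-1})$.

\paragraph{Proposition 1.} Let $g_i(t,y)\ge0$ be arbitrary numbers, and let $G_t=\EE_\PP\, g_x(t,y_t)$. For a policy with final record $R$, set $J=\EE_\QQ\sum_{t\in R}(I_t+G_t)$. Then
\begin{align}
\PP\Big(\sum_{(t,y)\in R}g_x(t,y)\ge1\Big)\le\kappa J. \label{hit}
\end{align}
Moreover, if $g=0$, every function $F$ of $R$ with values in $[0,D]$ satisfies
\begin{align}
\big|\sqrt{\EE_\PP F}-\sqrt{\EE_\QQ F}\big|\le2\sqrt{DJ}. \label{transfer}
\end{align}

\paragraph{Proof.} For each test, we set
\[
U_t=\Big(\frac{L_{y_t}^{(t)}(x)}{\pi(x)}\,e^{-g_x(t,y_t)}\Big)^{1/2},
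\qquad h_t(i)=1-\EE_\QQ[U_t\mid x=i].
\]
We have $\EE_\QQ[U_t^2\mid x=i]=\sum_y b_i^{(t)}(y)e^{-g_i(t,y)}\le1$, hence $h_t(i)\ge0$. A change of measure and the inequality $e^{-z}\ge1-z$ give
\[
\EE_\QQ U_t=\EE_\PP\exp\Big(-\frac12\ln\frac{L_{y_t}^{(t)}(x)}{\pi(x)}-\frac12 g_x(t,y_t)\Big)\ge1-\frac{I_t+G_t}{2}.
\]
Therefore
\begin{align}
\sum_i\pi(i)h_t(i)\le\frac{I_t+G_t}{2}. \label{onetest}
\end{align}

Let $\Psi(w)=\max(2-w,0)^2$. For every $w\ge0$, we claim that
\begin{align}
\EE_\QQ[\Psi(wU_t)\mid x=i]\le\Psi(w)+8h_t(i). \label{drift}
\end{align}
If $w\le2$, the left side is at most
\[
\EE_\QQ[(2-wU_t)^2\mid x=i]\le4-4w(1-h_t(i))+w^2=\Psi(w)+4wh_t(i).
\]
If $w>2$, then $\Psi(wU_t)\le\Psi(2U_t)$ and $\Psi(w)=\Psi(2)$, so the case $w=2$ applies.

Let $W=\prod_{t\in R}U_t$, and build this product one test at a time, starting from $1$. Under $\QQ$, given $x$ and the current record, the next test $t$ is fixed and its outcome has law $q_t$. Hence (\ref{drift}) applies at each step, and
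\[
\EE_\QQ\Psi(W)\le1+8\,\EE_\QQ\sum_{t\in R}h_t(x)\le1+4J.
\]
The last inequality uses (\ref{onetest}) and the independence of $R$ and $x$ under $\QQ$. Since $\Psi(w)\ge3-2w$, we obtain
\begin{align}
2-2\,\EE_\QQ W\le4J. \label{affinity}
\end{align}

Let $S=\sum_{(t,y)\in R}g_x(t,y)$. By (\ref{density}), $\EE_\QQ W^2=\EE_\PP e^{-S}$. As $1-w^2\le2-2w$,
\[
(1-e^{-1})\,\PP(S\ge1)\le\EE_\PP[1-e^{-S}]=1-\EE_\QQ W^2\le4J,
\]
which is (\ref{hit}).

If $g=0$, then $\EE_\QQ W^2=1$ and $\EE_\PP F=\EE_\QQ[FW^2]$, and (\ref{affinity}) reads $\EE_\QQ(W-1)^2\le4J$. By the triangle inequality in $L^2(\QQ)$, the left side of (\ref{transfer}) is at most $(\EE_\QQ[F(W-1)^2])^{1/2}\le2\sqrt{DJ}$. \hfill$\square$

\section{Adaptive Submodular Ranking with arbitrary noise}

\subsection{The problem and the greedy policy}

Each class $i$ has a function $f_i$ from the subsets of $\{1,\dots,T\}\times\Omega$ to $[0,1]$. We assume that:
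\begin{itemize}
\item $f_i$ is nondecreasing and submodular;
\item $f_x$ equals $1$ almost surely once all the tests have been run;
\item for some $\eta\in(0,1]$, $f_i(\psi)<1$ implies $f_i(\psi)\le1-\eta$.
\end{itemize}
The smallest positive increment of the goals, which is the parameter used in \cite{jia}, is a valid choice of $\eta$. A policy runs the tests in an adaptive order. Its \emph{cover cost} is $c(\psi)$ for the first record $\psi$ on its path with $f_x(\psi)=1$. The policy does not need to know when this happens.

For a record $\psi$, let $A_\psi$ be the event that the outcomes agree with $\psi$ and that $f_x(\psi)<1$. Suppose that $\PP(A_\psi)>0$. Given $A_\psi$, the class and the remaining outcomes follow a Naive Bayes law, with the same $b_i^{(t)}$ and with the prior
\[
\pi_\psi(i)\ \propto\ \mathbf 1\{f_i(\psi)<1\}\ \pi(i)^{1-|\psi|}\prod_{(t,y)\in\psi}L_y^{(t)}(i).
\]
For $t\notin\psi$, let $I_t(\psi)$ and $G_t(\psi)$ be the quantities of Proposition 1 for this conditional law, with
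\begin{align}
g_i(t,y)=\frac{f_i(\psi\cup\{(t,y)\})-f_i(\psi)}{1-f_i(\psi)}. \label{gain}
\end{align}
At $\psi$, the \emph{greedy policy} runs a test $t(\psi)$ attaining
\begin{align}
\theta(\psi)=\max_{t\notin\psi}\frac{I_t(\psi)+G_t(\psi)}{c_t}. \label{greedy}
\end{align}
If $\PP(A_\psi)=0$, it continues in any order, and we set $\theta(\psi)=0$. One step takes $O(NT|\Omega|)$ operations.

The normalized gain (\ref{gain}) comes from \cite{azar}, and it is added to a term rewarding the elimination of classes in \cite{navidi,jia}. In (\ref{greedy}), that term is replaced by the mutual information among the classes whose goal is not yet reached.

\subsection{Bounding the cost of the greedy policy}

\paragraph{Proposition 2.} Let $\Lambda=1+\ln(N/\eta)$. Let $C$ be the cover cost of the greedy policy, and $C^*$ that of any policy. For every real $k\ge1$,
\begin{align}
\EE[C^k]\le(k+1)^{k+1}(\kappa\Lambda)^k\,\EE[(C^*)^k]. \label{main}
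\end{align}
In particular, $\EE\,C\le26\,(1+\ln(N/\eta))\,\EE\,C^*$.

\paragraph{Proof.} We first bound the greedy score from below, then we bound its total from above, and finally we integrate over time. The last step follows the analysis of non-completion probabilities in \cite{im,althani}.

\medskip\noindent\emph{Step 1.} We show that, if $\PP(A_\psi)>0$ and $B\ge0$,
\begin{align}
\PP(C^*\le B\mid A_\psi)\le\kappa B\,\theta(\psi). \label{step1}
\end{align}
Consider the following policy on the tests outside $\psi$. It simulates the competitor from its root, takes from $\psi$ the outcomes that are already there, and halts just before the competitor's own cost would exceed $B$. Its final record $R$ always satisfies $c(R)\le B$. For the conditional law and the gains (\ref{gain}), we thus have $J\le B\theta(\psi)$.

On $A_\psi\cap\{C^*\le B\}$, monotonicity gives $f_x(\psi\cup R)=1$. By submodularity,
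\[
\sum_{(t,y)\in R}g_x(t,y)\ge\frac{f_x(\psi\cup R)-f_x(\psi)}{1-f_x(\psi)}=1,
\]
and (\ref{step1}) follows from (\ref{hit}).

\medskip\noindent\emph{Step 2.} Set $v(0)=0$, and $v(r)=1+\ln(r/\eta)$ for $r\in[\eta,1]$. With $H$ the Shannon entropy, we define
\[
V(\psi)=\PP(A_\psi)\Big(H(\pi_\psi)+\sum_i\pi_\psi(i)\,v\big(1-f_i(\psi)\big)\Big),
\]
and $V(\psi)=0$ if $\PP(A_\psi)=0$. Then $0\le V(\psi)\le\Lambda\PP(A_\psi)$. Writing $t=t(\psi)$ and $\psi_y=\psi\cup\{(t,y)\}$, we show that
\begin{align}
\PP(A_\psi)\,\theta(\psi)\,c_t\le V(\psi)-\sum_yV(\psi_y). \label{step2}
\end{align}
Since $A_{\psi_y}\subseteq A_\psi$, we may assume $\PP(A_\psi)>0$ and work conditionally on $A_\psi$. Let $\xi$ be the indicator of $f_x(\psi_{y_t})<1$, so that $A_{\psi_y}$ is the event $\{y_t=y,\xi=1\}$. Conditioning reduces entropy, hence
\[
H(\pi_\psi)-I_t(\psi)=H(x\mid y_t)\ge H(x\mid y_t,\xi)\ge\sum_y\PP(A_{\psi_y}\mid A_\psi)\,H(\pi_{\psi_y}).
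\]
Next, let $r=1-f_x(\psi)$ and $r'=1-f_x(\psi_{y_t})$. We have
\[
g_x(t,y_t)=1-r'/r\le v(r)-v(r').
\]
This follows from $1-z\le-\ln z$ if $r'>0$, and from $v(r)\ge1$ if $r'=0$. Taking expectations and using $v(0)=0$,
\[
\sum_i\pi_\psi(i)\,v\big(1-f_i(\psi)\big)-G_t(\psi)\ge\sum_y\PP(A_{\psi_y}\mid A_\psi)\sum_i\pi_{\psi_y}(i)\,v\big(1-f_i(\psi_y)\big).
\]
Adding this to the entropy inequality and multiplying by $\PP(A_\psi)$ gives (\ref{step2}).

\medskip\noindent\emph{Step 3.} Give each internal node $\psi$ of the greedy tree the time interval $[c(\psi),\,c(\psi)+c_{t(\psi)})$. For $s\ge0$, let $\mathcal N_s$ be the set of nodes whose interval contains $s$. Up to a null set, $\{C>s\}$ is the disjoint union of the events $A_\psi$ for $\psi\in\mathcal N_s$. We set
\[
\rho(s)=\sum_{\psi\in\mathcal N_s}\PP(A_\psi)\,\theta(\psi).
\]
Summing (\ref{step1}) over $\mathcal N_s$ with the weights $\PP(A_\psi)$ gives, for every $B\ge0$,
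\begin{align}
\PP(C>s)\le\PP(C^*>B)+\kappa B\rho(s). \label{tail}
\end{align}
A node whose interval meets $[s,\infty)$ belongs to $\mathcal N_s$ or descends from a node of $\mathcal N_s$. We sum (\ref{step2}) over all these nodes. The sum telescopes, and
\begin{align}
\int_s^\infty\rho(u)\,du\le\sum_{\psi\in\mathcal N_s}V(\psi)\le\Lambda\,\PP(C>s). \label{total}
\end{align}
By Fubini's theorem and (\ref{total}),
\[
\int_0^\infty u^k\rho(u)\,du=\int_0^\infty ks^{k-1}\int_s^\infty\rho(u)\,du\,ds\le\Lambda\,\EE[C^k].
\]
We now take $B=s/a$ in (\ref{tail}), with $a=(k+1)\kappa\Lambda$, multiply by $ks^{k-1}$ and integrate:
\[
\EE[C^k]\le a^k\,\EE[(C^*)^k]+\frac{\kappa k\Lambda}{a}\,\EE[C^k]
=a^k\,\EE[(C^*)^k]+\frac{k}{k+1}\,\EE[C^k].
\]
As $C\le c_{\rm tot}$, we can rearrange and obtain (\ref{main}). For $k=1$, the constant is $4\kappa<25.32$. \hfill$\square$

\medskip
Exact logarithms are not needed. Taking $B=c_{\rm tot}$ in (\ref{step1}) gives $\theta(\psi)\ge1/(\kappa c_{\rm tot})$. If the ratios in (\ref{greedy}) are computed within $1/(100\kappa c_{\rm tot})$, the selected ratio is therefore at least $0.98$ times the best one. The proof then applies to the selected ratio with $\kappa/0.98$ in place of $\kappa$, and $4\kappa/0.98<26$. For rational inputs, the ratio $26\Lambda$ is thus attained in polynomial time in the bit model as well.

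\subsection{The noisy Optimal Decision Tree}

Each class $i$ now has a label $\lambda(i)$, at least two labels occur, and one must output $\lambda(x)$ with probability one. We assume that any two classes with different labels have disjoint outcome supports on some test. This is necessary, since otherwise some complete outcome vector is possible under both classes. The problem of \cite{jia} is the case where $\lambda(i)=i$, the outcomes are binary, and $b_i^{(t)}(y)\in\{0,\frac12,1\}$.

\paragraph{Proposition 3.} For any prior, costs, outcome laws and labels as above, a polynomial-time policy outputs $\lambda(x)$ without error. Its expected cost is at most $26(1+2\ln N)$ times that of the best zero-error policy.

\paragraph{Proof.} We say that a set of pairs \emph{excludes} class $j$ if it contains some $(t,y)$ with $b_j^{(t)}(y)=0$. We set
\[
f_i(\psi)=\frac{|\{j:\lambda(j)\ne\lambda(i),\ \psi\text{ excludes }j\}|}{|\{j:\lambda(j)\ne\lambda(i)\}|}.
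\]
These are coverage functions, and they satisfy the three assumptions of Section 3.1 with $\eta=1/N$.

The true class is almost surely not excluded, and by (\ref{nb}) every class that is not excluded has a positive posterior probability. Hence $f_x(\psi)=1$ holds exactly when the posterior is carried by a single label. This condition can be checked from $\psi$, and no zero-error policy can stop before it holds. We stop the greedy policy at this moment and apply Proposition 2. \hfill$\square$

\medskip
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has ratio $o(\log N)$ for the ODT, even without noise \cite{chakaravarthy}. Proposition 3 is therefore optimal up to its constant. The term $\ln(1/\eta)$ of Proposition 2 is also necessary, since the case $N=1$ contains Set Cover \cite{dinur}.

\section{General stopping problems: a reduction to independent tests}

\subsection{Stopping problems and solvers}

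A \emph{stopping problem} is given by a penalty $\phi(\psi)\in[0,\infty]$, which is finite on complete records and does not increase when $\psi$ is extended. A policy that stops at $R$ pays
\[
Z=c(R)+\phi(R).
\]
No submodularity is required. Any goal that remains reached after further tests can be written in this way, with $\phi\in\{0,\infty\}$.

A \emph{continuation} $\sigma$ from $\psi$ is a policy on the tests outside $\psi$. If $R$ is its final record and $D>0$, we set
\[
Z_\sigma=c(R)+\phi(\psi\cup R),\qquad K_\sigma=c(R)+\min\big(\phi(\psi\cup R),D\big).
\]
Thus $K_\sigma$ is the payment when an outside option is available at price $D$. An \emph{$\alpha$-solver}, with $\alpha\ge1$, receives $\psi$, $D$ and a product law on the remaining outcomes. It returns a continuation minimizing the expectation of $K_\sigma$ under this law, up to the factor $\alpha$.

\subsection{Using a solver under the Naive Bayes law}

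We may assume $\phi(\emptyset)>0$, since otherwise stopping at once is optimal. Let $D_0=\min(\phi(\emptyset),\min_tc_t)$ and $D_j=2^jD_0$, and let $\ell$ be the first index with $D_\ell\ge c_{\rm tot}$. In this section, $I_t(\psi)$ is the mutual information between $x$ and $y_t$ given only that the outcomes agree with $\psi$.

The policy works in phases $j=0,\dots,\ell$, and $\psi$ denotes its current record. Phase $\ell$ runs all the remaining tests and stops. A phase $j<\ell$ has three steps:
\begin{enumerate}
\item While some remaining test has $I_t(\psi)>c_t/(36D_j)$, run the first such test.
\item Call the solver with $\psi$, $D_j$ and the product of the conditional laws of the remaining outcomes. Follow its continuation, but halt before any test that would bring the cost of this step above $D_j$.
\item If $\phi(\psi)\le D_j$, stop. Otherwise, start the next phase.
\end{enumerate}
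Outside options of increasing price are used for Pandora's Box in \cite{chawla}, also with a loss of order $\alpha\log\alpha$. The purpose of step 1 is to make the product law an adequate substitute for the true one.

\paragraph{Proposition 4.} Let $Z$ be the payment of this policy, and $Z^*$ that of any policy. For every Naive Bayes law with $N$ classes,
\[
\EE\,Z\le O\big(\alpha\log(2\alpha)\log(2N)\big)\,\EE\,Z^*,
\]
where the implied constant is universal.

\paragraph{Proof.} Fix a phase $j<\ell$, write $D=D_j$, and condition on the record $\psi$ at the end of step 1. Let $\PP_\psi$ be the conditional Naive Bayes law, and $\QQ_\psi$ the product of its marginals.

For a continuation $\sigma$, let $F_\sigma=\min(Z_\sigma,D)$, and let $\sigma^D$ be $\sigma$ halted before its cost would exceed $D$. If this halt occurs, then $F_\sigma=D$. Hence $F_\sigma$ is a function of the record of $\sigma^D$, and the cost of this record is at most $F_\sigma$. Every remaining test has $I_t(\psi)\le c_t/(36D)$, so Proposition 1 applies to $\sigma^D$ with $g=0$ and $J\le\EE_{\QQ_\psi}F_\sigma/(36D)$. From (\ref{transfer}),
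\begin{align}
\frac49\,\EE_{\QQ_\psi}F_\sigma\le\EE_{\PP_\psi}F_\sigma\le\frac{16}{9}\,\EE_{\QQ_\psi}F_\sigma. \label{twosided}
\end{align}
We also have $F_\sigma\le K_\sigma$ and $K_{\sigma^D}\le2F_\sigma$. For the latter, $K_{\sigma^D}=F_\sigma$ if $Z_\sigma\le D$, and $K_{\sigma^D}\le2D$ in all cases. The continuation $\hat\sigma$ returned by the solver therefore satisfies, for every $\sigma$,
\begin{align}
\EE_{\PP_\psi}F_{\hat\sigma}\le\frac{16}{9}\,\EE_{\QQ_\psi}K_{\hat\sigma}
\le\frac{16\alpha}{9}\,\EE_{\QQ_\psi}K_{\sigma^D}
\le\frac{32\alpha}{9}\,\EE_{\QQ_\psi}F_\sigma\le8\alpha\,\EE_{\PP_\psi}F_\sigma. \label{solver}
\end{align}

Take for $\sigma$ the simulation of the competitor from its root, with the outcomes in $\psi$ supplied for free. Since $\phi$ is nonincreasing, $Z_\sigma\le Z^*$. Our policy starts phase $j+1$ only if $Z_{\hat\sigma}>D$, in which case $F_{\hat\sigma}=D$. Let $M_j$ be the event that phase $j$ is reached, and $a_j=\PP(M_j)$. Markov's inequality and (\ref{solver}), averaged over $\psi$, give
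\[
D_ja_{j+1}\le8\alpha\,\EE\big[\mathbf 1_{M_j}\min(Z^*,D_j)\big].
\]
Separating the case $Z^*\le D_j/(32\alpha)$, we obtain
\begin{align}
D_{j+1}a_{j+1}\le\frac12D_ja_j+16\alpha\,\EE\big[\min(Z^*,D_j)\,\mathbf 1\{D_j<32\alpha Z^*\}\big]. \label{recursion}
\end{align}
For $z>0$, the numbers $D_j\le z$ sum to at most $2z$, and at most $6+\log_2\alpha$ indices satisfy $z<D_j<32\alpha z$. Summing (\ref{recursion}) over $j<\ell$ and using $D_0\le Z^*$ thus gives
\begin{align}
\sum_{j=0}^{\ell}D_ja_j\le\big(2+32\alpha(8+\log_2\alpha)\big)\,\EE\,Z^*. \label{phases}
\end{align}

It remains to bound the payment of a phase. Each test of step 1 costs at most $36D_jI_t(\psi)$, and $I_t(\psi)$ is the expected decrease of the posterior entropy caused by this test. That entropy lies in $[0,\ln N]$, so the expected cost of step 1, given $M_j$, is at most $36D_j\ln N$. Steps 2 and 3 pay at most $2D_j$, penalty included. Phase $\ell$ pays at most $D_\ell$ plus the penalty of the complete record, and this penalty is at most $Z^*$. Hence
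\[
\EE\,Z\le(36\ln N+2)\sum_{j=0}^{\ell}D_ja_j+\EE\,Z^*,
\]
and (\ref{phases}) gives the result. \hfill$\square$

\medskip
There are at most $2+\log_2(c_{\rm tot}/D_0)$ phases, so the policy runs in polynomial time whenever the solver does.

\subsection{Pandora's Box and linear classifiers}

In the minimization form of Pandora's Box, the outcomes are nonnegative prices. The penalty $\phi(\psi)$ is the smallest price in $\psi$, with $\phi(\emptyset)=\infty$. For a mixture of $N$ product laws, Chawla, Gergatsouli, McMahan and Tzamos \cite{chawla} obtain a constant ratio in time $T^{\tilde O(N^2/\varepsilon^2)}$. They assume that, on each test, any two components are identical or at total variation distance at least $\varepsilon$.

In the evaluation of a linear classifier, one must decide whether $\sum_tw_t(y_t)\ge w_0$, for given real functions $w_t$ and a threshold $w_0$. Here $\phi(\psi)=0$ if all completions of $\psi$ give the same answer, and $\phi(\psi)=\infty$ otherwise. For independent binary tests, Deshpande, Hellerstein and Kletenik \cite{deshpande} obtain the ratio $3$.

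\paragraph{Proposition 5.} Under any Naive Bayes law with $N$ classes, both problems have polynomial-time policies with ratio $O(\log(2N))$.

\paragraph{Proof.} The appendix gives a $1$-solver for the first problem and a $3$-solver for the second. Both run in polynomial time, and Proposition 4 applies. \hfill$\square$

\medskip
For Pandora's Box, this ratio is larger than that of \cite{chawla}, but it requires no separation and the time is polynomial in $N$. For linear classifiers, the ratio does not depend on the weights. In particular, the decision of a two-class Naive Bayes with positive parameters is linear, with $w_t(y)=\ln(b_1^{(t)}(y)/b_2^{(t)}(y))$. The decision it would take with all the observations can thus be computed exactly, within a constant factor of the optimal expected cost.

\section{Conclusion}

We have shown that the guarantee $O(\log(N/\eta))$ for Adaptive Submodular Ranking holds under arbitrary conditionally independent and persistent noise. As a consequence, the zero-error Optimal Decision Tree problem has the same approximability with and without noise, up to a constant factor. The same comparison between the Naive Bayes law and the product of its marginals also transfers solvers for independent tests to goals that are not submodular. We have not optimized the constants, and we do not prove that the term $\ln N$ is necessary when $\eta$ is constant. Another remaining question is whether the ratio of Proposition 4 can be improved to $O(\alpha+\log N)$.

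\section*{Appendix}

We describe the two solvers used in Proposition 5. The outcomes are now independent, $\psi_0$ is the initial record, and $D$ is the price of the outside option.

\subsection*{A. Pandora's Box with independent tests: Weitzman's rule}

For each remaining test, let $\tau_t$ solve $\EE\max(\tau_t-y_t,0)=c_t$. Start with the price $\min(\phi(\psi_0),D)$ in hand, and run the tests in increasing order of $\tau_t$. Stop when no test remains, or when the smallest price in hand is at most the next $\tau_t$. By Weitzman's theorem \cite{weitzman}, this rule minimizes, among all policies, the expected sum of the costs and of the smallest price in hand. It is therefore a $1$-solver.

\subsection*{B. Linear classifiers with independent tests: the Adaptive Dual Greedy algorithm}

The algorithm and its analysis are those of \cite{deshpande}. We check that they allow an outside option and non-binary outcomes.

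Lowering $w_0$ slightly if needed, we assume that no complete record has a sum equal to $w_0$. We represent the outside option by an extra test $*$ of cost $D$ with a single outcome. A record is \emph{finished} if it fixes the decision or contains $*$. The solver has to reach a finished record at small expected cost.

For an unfinished record $\psi$, let $m^-(\psi)<w_0<m^+(\psi)$ be the smallest and the largest sums over its completions. We set $\gamma_\psi(*,\cdot)=1$ and, for the other remaining tests,
\[
\gamma_\psi(t,y)=\min\Big(1,\ \frac{w_t(y)-\min w_t}{w_0-m^-(\psi)}+\frac{\max w_t-w_t(y)}{m^+(\psi)-w_0}\Big).
\]
A set of new ordinary observations fixes the decision exactly when one of the two fractions sums to at least $1$ over it. Hence the sum of $\gamma_\psi$ over any set that finishes $\psi$ is at least $1$. Over a sequence that stops as soon as it finishes $\psi$, this sum is at most $3$: the last term is at most $1$, and the others add up to less than $2$.

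Let $\bar\gamma_\psi(t)=\EE\,\gamma_\psi(t,y_t)$. The algorithm keeps a credit for each test, initially zero. At an unfinished record $\psi$, it adds $z_\psi\bar\gamma_\psi(t)$ to the credit of each remaining test, where $z_\psi\ge0$ is the largest value keeping every credit at most the corresponding cost. It then runs a test whose credit equals its cost.

Run any finishing policy on the same outcomes, and let $R$ be its set of new observations. Since credits never exceed costs,
\[
c(R)\ge\sum_{\psi}z_\psi\sum_{t\in R,\ t\notin\psi}\bar\gamma_\psi(t),
\]
where $\psi$ ranges over the unfinished records visited by the algorithm. Equality holds for the algorithm itself.

For $t\notin\psi$, neither the visit of $\psi$ nor the event $t\in R$ depends on $y_t$. We can thus replace $\bar\gamma_\psi(t)$ by $\gamma_\psi(t,y_t)$ in expectation. The inner sum is then at least $1$ for every finishing policy, and at most $3$ for the algorithm. Every finishing policy therefore costs at least $\EE\sum_\psi z_\psi$ in expectation, while the algorithm costs at most $3\,\EE\sum_\psi z_\psi$. It is a $3$-solver.

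\end{document}
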